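# Sharp Step-Size and Dimension Thresholds for the Stationarity of Decentralized Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Frank-Wolfe (`FW`) methods commonly use step sizes $\eta_t$ fixed in advance. On non-convex problems their rates concern only the best iterate. To conclude that every limit point is stationary, existing analyses add the hypothesis that there are finitely many stationary values. We determine when this hypothesis can be dropped. For slowly varying steps, the decentralized method `DVRGTFW` approaches stationarity almost surely on every smooth problem over a compact convex set $\mathcal X$ if and only if $\sum_t\eta_t^2<\infty$ or $\dim\mathcal X\le2$. The failure already occurs for classical `FW`, with exact gradients and no ties in the linear oracle. Additional smoothness does not prevent it: for each $\alpha\le1/2$, we construct a compact convex set on which `FW` with $\eta_t=t^{-\alpha}$ has non-stationary limit points for a fixed *quadratic* objective. This includes the standard step $1/\sqrt t$.

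## 1 Introduction

Projection-free methods let a network of agents optimize over a complicated set using only linear minimization. We consider the problem

$$\min_{x\in\mathcal X} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1n\sum_{j=1}^n f_{i,j}(x),\tag{1}$$

where agent $i$ holds $f_i$, the components are smooth and possibly non-convex, and $\mathcal X\subset\mathbb R^d$ is compact and convex. Stationarity is measured by

$$\operatorname{gap}(x)=\max_{s\in\mathcal X}\langle\nabla f(x),x-s\rangle,\qquad \mathcal X^\star=\{x\in\mathcal X:\operatorname{gap}(x)=0\}.$$

Wai et al. (2017) bound the smallest gap attained by their decentralized method `DeFW`. Anonymous (n.d.) does the same for `DVRGTFW`, which uses variance reduction and multi-consensus. Such bounds allow the iterates to leave $\mathcal X^\star$ again and again. To exclude this, both papers assume that $f(\mathcal X^\star)$ is finite, and motivate the assumption by the boundedness of $\mathcal X$. Under it, Wai et al. prove that all limit points are stationary when $\eta_t=t^{-\alpha}$ and $\alpha\in(1/2,1]$. The `DVRGTFW` paper appeals to the same argument, and runs its non-convex experiments at the excluded endpoint $\eta_t=1/\sqrt t$.

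Boundedness does not imply this assumption, and projected gradient descent has no need of it. We therefore ask: *does Frank-Wolfe really need a hypothesis on its stationary values?* Table 1 summarizes the answer.

**Table 1:** Is every limit point stationary?

| Result | Steps | Problem | Answer |
|---|---|---|---|
| Wai et al. (2017), `DeFW` | $t^{-\alpha}$, $\frac12<\alpha\le1$ | $f(\mathcal X^\star)$ finite | yes |
| Theorem 1(a) | $\sum\eta_t^2<\infty$ | any | yes, a.s. |
| Theorem 1(b), (c) | any | $f(\mathcal X^\star)$ has empty interior, or $\dim\mathcal X\le2$ | yes, a.s. |
| Theorem 2 | $\sum\eta_t^2=\infty$, $\eta_1<1$ | **every** $\mathcal X$ with $\dim\mathcal X\ge3$, some smooth $f$ | **no** |
| Theorem 3 | $t^{-\alpha}$, $0<\alpha\le\frac12$ | a fixed **quadratic** $f$, some $\mathcal X$ | **no** |

All steps satisfy Assumption 4 below.

Our contributions are as follows.

- **An exact characterization.** On a given set $\mathcal X$, the hypothesis can be dropped precisely when the steps are square-summable or $\dim\mathcal X\le2$. Sufficiency adapts classical arguments. The main work is necessity, which holds on every set of dimension at least three, including $\ell_1$ balls and simplices.
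- **Failure on a quadratic.** Among the schedules $t^{-\alpha}$, the threshold remains $\alpha=1/2$ when only quadratic objectives are allowed. The endpoint lies on the failing side.

## 2 Related Work

**Non-convex Frank-Wolfe.** With line search, the objective decreases and limit points are stationary (Bertsekas, 1999, Section 2.2). Lacoste-Julien (2016) gives an $\mathcal O(1/\sqrt T)$ bound on the best gap with adaptive steps. For convex objectives, predetermined steps need not be square-summable (Dunn & Harshbarger, 1978).

**Conditions on stationary values.** Wai et al. (2017) use Nurminskii's convergence criterion. In stochastic approximation it suffices that the stationary values have empty interior (Benaïm et al., 2005), and Theorem 1(b) is an instance of that principle. Theorem 1(a) follows the summable-error argument familiar from gradient methods (Bertsekas & Tsitsiklis, 2000).

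**Counterexamples.** Bolte et al. (2022) show that `FW` iterates need not converge on smooth convex problems. All limit points in their examples are optimal. The closest construction to ours is by Ríos-Zertuche (2020). Building on Whitney (1935), he makes the subgradient method climb a fractal arc of critical points and descend along another path. His objective is nonsmooth, and his steps are part of the construction. Theorem 2 borrows this loop and his use of local corrections around the iterates. Here, however, the gradient must be Lipschitz, and both the steps and the feasible set are prescribed. Theorem 3 uses a different mechanism. It verifies oracle outputs through pairwise inequalities, as in the interpolation approach of Taylor et al. (2017). We know of no earlier example of a non-stationary limit point for exact `FW` on a smooth problem with vanishing, non-summable steps.

## 3 Notation and Assumptions

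We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $B(x,r)$ for an open ball. The class $C^{1,1}$ consists of functions with Lipschitz gradient. A bold symbol $\mathbf x\in\mathbb R^{m\times d}$ has rows $\mathbf x_i$ with mean $\bar x$, and $\nabla\mathbf f(\mathbf x)$ has rows $\nabla f_i(\mathbf x_i)$. Let $J=\mathbf 1\mathbf 1^\top/m$.

**Assumption 1.** *Each $f_{i,j}$ has an $L$-Lipschitz gradient on $\mathbb R^d$.*

**Assumption 2.** *The set $\mathcal X$ is compact and convex, with diameter $D>0$.*

**Assumption 3.** *The mixing matrix $M$ satisfies $M\mathbf 1=\mathbf 1$, $\mathbf 1^\top M=\mathbf 1^\top$ and $\rho:=\|M-J\|_{\rm op}<1$.*

This covers ordinary gossip and sufficiently many rounds of the accelerated routine `FastMix`. The latter can have negative weights and move local variables outside $\mathcal X$, which is why Assumption 1 is stated on $\mathbb R^d$.

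**Assumption 4.** *The steps $\eta_t\in(0,1]$ are deterministic and non-increasing, with $\eta_{t+1}/\eta_t\to1$, $\eta_t\log t\to0$ and $\sum_t\eta_t=\infty$.*

Every schedule $ct^{-\alpha}$ with $c,\alpha\in(0,1]$ qualifies.

## 4 Method

We study the algorithm of Anonymous (n.d.), run indefinitely.

> **Algorithm 1** (`DVRGTFW`)
>
> **Input:** $\bar x_1\in\mathcal X$, steps $(\eta_t)$, probability $p\in(0,1]$, batch size $b$.
>
> Set $\mathbf x_1=\mathbf 1\bar x_1^\top$, $\mathbf v_1=\nabla\mathbf f(\mathbf x_1)$ and $\mathbf y_1=M\mathbf v_1$. For $t=1,2,\dots$:
>
> 1. Each agent chooses $\mathbf d_{i,t}\in\arg\min_{s\in\mathcal X}\langle\mathbf y_{i,t},s\rangle$.
> 2. Set $\mathbf x_{t+1}=M(\mathbf x_t+\eta_t(\mathbf d_t-\mathbf x_t))$.
> 3. Draw a fresh $\gamma_t\sim\mathrm{Bernoulli}(p)$. If $\gamma_t=1$, set $\mathbf v_{t+1}=\nabla\mathbf f(\mathbf x_{t+1})$. Otherwise, obtain $\mathbf v_{i,t+1}$ by adding to $\mathbf v_{i,t}$ the mean of $\nabla f_{i,j}(\mathbf x_{i,t+1})-\nabla f_{i,j}(\mathbf x_{i,t})$ over $b$ random indices $j$.
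> 4. Set $\mathbf y_{t+1}=M(\mathbf y_t+\mathbf v_{t+1}-\mathbf v_t)$.

Its centralized counterpart is classical `FW`:

$$s_t\in\arg\min_{s\in\mathcal X}\langle\nabla f(x_t),s\rangle,\qquad x_{t+1}=x_t+\eta_t(s_t-x_t).\tag{2}$$

We call a run of (2) *tie-free* if the minimizer is unique at every step.

**Remark 1.** If $f_{i,j}=f$ for all $i,j$ and the run of (2) is tie-free, then every agent in Algorithm 1 follows that run exactly. Our counterexamples therefore apply to every network, every $p$ and every $b$.

## 5 Convergence Analysis

### 5.1 Convergent case

**Theorem 1.** *Under Assumptions 1–4, suppose that one of the following holds:*

*(a) $\sum_t\eta_t^2<\infty$;*

*(b) $f(\mathcal X^\star)$ has empty interior;*

*(c) $\dim\mathcal X\le2$.*

*Then, almost surely, $f(\bar x_t)$ converges, $\operatorname{gap}(\bar x_t)\to0$, and $\mathbf x_{i,t}-\bar x_t\to0$ for every $i$.*

The proof is in Appendix C. The guarantee costs only a logarithm relative to the usual best-iterate rate.

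**Corollary 1.** *Under Assumptions 1–3, take $\eta_t=1/(\sqrt t\log(t+2))$. Then $\operatorname{gap}(\bar x_t)\to0$ almost surely, and $\mathbb E\min_{t\le T}\operatorname{gap}(\bar x_t)=\mathcal O(\log T/\sqrt T)$.*

### 5.2 Non-convergent case

An `FW` step can have length of order $\eta_t$ however small the gap is, so it can raise $f$ by order $\eta_t^2$. The next theorem shows that these increases can accumulate.

**Theorem 2.** *Let $\mathcal X$ be any compact convex set with $\dim\mathcal X\ge3$. Let the steps satisfy Assumption 4, $\eta_1<1$ and $\sum_t\eta_t^2=\infty$. For almost every $x_1\in\mathcal X$, there is $f\in C^{1,1}(\mathbb R^d)$ for which the run of (2) is tie-free and*

$$\limsup_{t\to\infty}\operatorname{gap}(x_t)>0.$$

Here "almost every" refers to Lebesgue measure on the affine hull of $\mathcal X$. The proof, in Appendix D, uses an arc with $|\Gamma(\theta)-\Gamma(\theta')|^2\asymp|\theta-\theta'|$, which exists in $\mathbb R^3$. A smooth function can equal $\theta$ on this arc while its gradient vanishes there. Each step along the arc then gains order $\eta_t^2$.

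Theorems 1 and 2, with Remark 1, give the characterization.

**Corollary 2.** *Fix $\mathcal X$, $M$ and steps satisfying Assumptions 2–4, with $\eta_1<1$. Algorithm 1 satisfies $\operatorname{gap}(\bar x_t)\to0$ almost surely for every smooth problem (1) and every starting point if and only if*

$$\sum_t\eta_t^2<\infty\qquad\text{or}\qquad\dim\mathcal X\le2.$$

Theorem 2 exploits the limited smoothness of $f$. By Sard's theorem, a $C^\infty$ function cannot vary along an arc of critical points. Nevertheless, the failure persists for the quadratic

$$f(a,u,y,q,z)=z+\tfrac12\left(|y|^2+q^2-a^2-|u|^2\right),\tag{3}$$

where $a,q,z\in\mathbb R$, $u\in\mathbb R^9$ and $y\in\mathbb R^2$.

**Theorem 3.** *Let $0<\alpha\le1/2$ and $\eta_t=t^{-\alpha}$. There are a compact convex set $\mathcal X\subset\mathbb R^{14}$ and a non-empty relatively open set of starting points in $\mathcal X$ from which the run of (2) on (3) is tie-free and*

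$$\limsup_{t\to\infty}\operatorname{gap}(x_t)\ge\tfrac12.$$

The proof is in Appendix E. The variable $y$ turns by slightly more than $2\pi/3$ at each step, and this slow precession raises the objective. Meanwhile $u$ follows ever finer approximations of a closed fractal curve, which keeps earlier oracle outputs from being chosen again. Whenever the objective has risen by a fixed amount, $a$ changes sign and the gap becomes large.

**Corollary 3.** *For $\alpha\in(0,1]$, `FW` with $\eta_t=t^{-\alpha}$ has only stationary limit points for all quadratics, compact convex sets and starting points if and only if $\alpha>1/2$.*

**Remark 2.** In both counterexamples $f(x_t)$ fails to converge, by Lemma 6. Neither contradicts a best-iterate bound. Some irregularity in $f$ or $\mathcal X$ is necessary: for a $C^\infty$ objective on a polytope, Sard's theorem on each face gives condition (b). In particular, Theorem 1 justifies the step $1/\sqrt t$ for the sigmoid loss on the $\ell_1$ ball used in the `DVRGTFW` experiments.

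## 6 Conclusion

From dimension three onward, square-summability is exactly what slowly varying Frank-Wolfe steps need in order to guarantee stationarity without further hypotheses. The standard step $1/\sqrt t$ just misses this condition, and can fail even on a quadratic. We have not tried to minimize the dimension in Theorem 3.

## References

Anonymous. A computation and communication efficient projection-free algorithm for decentralized constrained optimization. Manuscript under double-blind review, n.d.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.*, 117:279–283, 1993.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44:328–348, 2005.

D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, 1999.

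D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10:627–642, 2000.

J. Bolte, C. W. Combettes, and É. Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. arXiv:2202.08711, 2022.

J. C. Dunn and S. Harshbarger. Conditional gradient algorithms with open loop step size rules. *J. Math. Anal. Appl.*, 62:432–444, 1978.

S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27:1283–1313, 2017.

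H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines. Decentralized Frank-Wolfe algorithm for convex and nonconvex problems. *IEEE Trans. Automat. Control*, 62:5522–5537, 2017.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

## A Technical Lemmas

Auxiliary symbols in the appendices are local to the proof in which they appear. The first lemma is elementary, and the next two are quoted.

**Lemma 1.** *Let $a_t\ge0$ satisfy $a_{t+1}\le\lambda a_t+c_t$, where $0\le\lambda<1$. If $c_t\to0$, then $a_t\to0$. If $c_t=\mathcal O(\eta_t)$ and $\eta_{t+1}/\eta_t\to1$, then $a_t=\mathcal O(\eta_t)$.*

**Lemma 2** (Bates, 1993). *The critical values of a $C^{1,1}$ function $\mathbb R^2\to\mathbb R$ have Lebesgue measure zero.*

**Lemma 3** (Whitney extension; Stein, 1970, Chapter VI, Theorem 4). *Let $E\subset\mathbb R^d$ be compact, and let $w:E\to\mathbb R$ satisfy $|w(x)-w(x')|\le C|x-x'|^2$. Then $w$ has a $C^{1,1}$ extension to $\mathbb R^d$ whose gradient vanishes on $E$.*

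**Lemma 4** (Assouad, 1983). *There are $\Gamma:[0,1]\to\mathbb R^3$ and $c,C>0$ such that*

$$c|\theta-\theta'|\le|\Gamma(\theta)-\Gamma(\theta')|^2\le C|\theta-\theta'|.\tag{4}$$

*Proof.* We include a Koch-type construction for completeness. Let $N$ be a large multiple of 4. Fix a self-avoiding path in $\mathbb Z^2$ that starts at the origin, has $2(N-1)$ edges, and stays within distance $\mathcal O(\sqrt N)$. Walk from $(0,0,0)$ to $(N,0,0)$ by unit steps in the first coordinate, traversing this planar path alternately forwards and backwards in the planes $x_1=N/4,\dots,3N/4-1$. The result is self-avoiding and has $N^2$ edges. Scale it by $1/N$.

Let $K=\{(a,w)\in[0,1]\times\mathbb R^2:|w|\le\frac12\min(a,1-a)\}$. For $0\le k<N^2$, let $S_k$ be a similarity taking the oriented axis of $K$ to the $k$-th edge. For large $N$, all $S_kK$ lie in $K$. Non-consecutive ones are disjoint, since each lies within $1/(4N)$ of its edge. Consecutive ones lie in cones separated by a positive angle at their common vertex.

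By contraction, there is a continuous path in $K$ joining its tips with $\Gamma((k+\theta)/N^2)=S_k\Gamma(\theta)$. Each interval of the $N^{-2i}$-grid has an image of diameter at most $N^{-i}$, which gives the upper bound.

On $[N^{-2},1]$ the path stays away from $\Gamma(0)$. Scaling gives $|\Gamma(\theta)-\Gamma(0)|^2\ge c'\theta$, and likewise at the other tip. For the lower bound in (4), self-similarity lets us assume that $\theta,\theta'$ lie in different first-level intervals. Non-consecutive intervals are handled by disjointness. Consecutive ones are handled by the tip estimates and the positive angle. □

## B Important Lemmas Related to the Algorithm

We first control the error $\xi_t=\max_i|\mathbf y_{i,t}-\nabla f(\bar x_t)|$.

**Lemma 5.** *Under Assumptions 1–4, we have $\bar x_t\in\mathcal X$, $\|(I-J)\mathbf x_t\|=\mathcal O(\eta_t)$ and $\mathbb E\xi_t=\mathcal O(\eta_t)$. Moreover, $\xi_t\to0$ almost surely.*

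*Proof.* Averaging the updates gives $\bar x_{t+1}=\bar x_t+\eta_t(\bar d_t-\bar x_t)\in\mathcal X$ and $\bar y_t=\bar v_t$. Put

$$c_t=\|(I-J)\mathbf x_t\|,\qquad e_t=\|\mathbf v_t-\nabla\mathbf f(\mathbf x_t)\|,\qquad g_t=\|(I-J)\mathbf y_t\|.$$

Since $c_{t+1}\le\rho(c_t+\sqrt mD\eta_t)$, both $c_t$ and $\|\mathbf x_{t+1}-\mathbf x_t\|$ are $\mathcal O(\eta_t)$ with deterministic constants. Smoothness then gives

$$e_{t+1}\le(1-\gamma_t)(e_t+C\eta_t),\qquad g_{t+1}\le\rho(g_t+e_t+e_{t+1}+C\eta_t).$$

By Lemma 1, $\mathbb Ee_t$ and $\mathbb Eg_t$ are $\mathcal O(\eta_t)$.

The probability that $\gamma_s=0$ throughout the $\lceil2p^{-1}\log t\rceil$ steps before $t$ is at most $t^{-2}$. By Borel–Cantelli, almost surely $e_t=\mathcal O(\eta_{\lceil t/2\rceil}\log t)\to0$, and hence $g_t\to0$. Finally, $\xi_t\le g_t+e_t+Lc_t$. □

**Lemma 6.** *Under Assumptions 1–4,*

$$f(\bar x_{t+1})\le f(\bar x_t)-\eta_t\operatorname{gap}(\bar x_t)+D\eta_t\xi_t+\tfrac12LD^2\eta_t^2.\tag{5}$$

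*If $\xi_t\to0$ and $f(\bar x_t)$ converges, then $\operatorname{gap}(\bar x_t)\to0$.*

*Proof.* For every $s\in\mathcal X$, the choice of $\mathbf d_{i,t}$ gives $\langle\nabla f(\bar x_t),\mathbf d_{i,t}-s\rangle\le D\xi_t$. Averaging over $i$ and using smoothness proves (5).

The gap is Lipschitz on $\mathcal X$, say with constant $G>0$. Suppose that $\operatorname{gap}(\bar x_t)\ge2c>0$ infinitely often. After each such time, the gap remains at least $c$ until the subsequent steps sum to $c/(GD)$. For large $t$, (5) shows that $f$ drops by at least $c^2/(2GD)$ over this stretch. This contradicts convergence. □

The next lemma steers an `FW`-type sequence using finitely many atoms.

**Lemma 7.** *Let $S\subset\mathcal X$ be finite, with $B(0,4\kappa)\subset\operatorname{conv}S$. There is $R>\kappa$ with the following property. Suppose that $x_t\in\mathcal X$, $|q_t|\le\kappa$ and $|q_{t+1}-q_t|\le\kappa\eta_t$. Choose $s_t\in\arg\min_{s\in S}\langle x_t-q_t,s\rangle$ and set $x_{t+1}=x_t+\eta_t(s_t-x_t)$. Then $\delta_t=|x_t-q_t|$ satisfies*

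$$\delta_{t+1}\le\max(\delta_t,R\eta_t)-\kappa\eta_t.\tag{6}$$

*Proof.* We have $\langle x_t-q_t,s_t\rangle\le-4\kappa\delta_t$ and $\langle x_t-q_t,-x_t\rangle\le\kappa\delta_t$. With $D'=D+\kappa$, it follows that

$$\delta_{t+1}^2\le\delta_t^2-4\kappa\eta_t\delta_t+D'^2\eta_t^2.$$

Let $R_0=D'^2/(2\kappa)\ge\kappa$. If $\delta_t\ge R_0\eta_t$, the right side is at most $(\delta_t-\kappa\eta_t)^2$. Otherwise $\delta_{t+1}\le(R_0+D')\eta_t$. Take $R=R_0+D'+\kappa$. □

The steered points may be very close to each other. To make them all critical, it is enough that they do not form large clusters. We also write $\Gamma$ for the image of the arc.

**Lemma 8.** *Let $\Gamma:[0,1]\to\mathbb R^d$ satisfy (4), and put $\varrho(x)=\operatorname{dist}(x,\Gamma)$. Let $H$ be disjoint from $\Gamma$, with $E=\Gamma\cup H$ compact. Suppose that, for some $Q\ge1$, each ball $B(x,\varrho(x)/2)$ with $x\in H$ contains at most $Q$ points of $H$. Then there is $w\in C^{1,1}(\mathbb R^d)$ with $w(\Gamma(\theta))=\theta$ and $\nabla w=0$ on $E$.*

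*Proof.* Let $\vartheta(x)$ be the parameter of a point of $\Gamma$ nearest to $x$. If $|x-x'|\ge\varrho(x)/2$, then $\varrho(x')\le3|x-x'|$, so

$$|\vartheta(x)-\vartheta(x')|\le c^{-1}\big(\varrho(x)+|x-x'|+\varrho(x')\big)^2\le36c^{-1}|x-x'|^2.\tag{7}$$

Define a pseudometric $\mathsf d(x,x')=\inf\sum_i|z_{i+1}-z_i|^2$, where the infimum is over finite chains in $E$ from $x$ to $x'$. It suffices to use chains of distinct points.

Consider such a chain from $\Gamma(\theta)$ to $\Gamma(\theta')$. Cut it into consecutive blocks: a block starting at $z_i$ ends at the first later $z_l$ with $|z_l-z_i|\ge\varrho(z_i)/2$. This point exists because the chain ends on $\Gamma$, and the hypothesis gives $l-i\le Q$. Applying (7) and Cauchy–Schwarz to each block yields

$$|\theta-\theta'|\le C_0\,\mathsf d(\Gamma(\theta),\Gamma(\theta')),\qquad C_0=36Q/c.$$

For $x\in E$, set $w(x)=\inf_\theta\{\theta+C_0\mathsf d(x,\Gamma(\theta))\}$. Then $w(\Gamma(\theta))=\theta$ and $|w(x)-w(x')|\le C_0\mathsf d(x,x')\le C_0|x-x'|^2$. Apply Lemma 3. □

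The last lemma supplies the curve used for the quadratic.

**Lemma 9.** *There is a bounded smooth curve $V:[\zeta_*,\infty)\to\mathbb R^9$ whose first two derivatives are $\mathcal O(\zeta^{-1/2})$ and which satisfies, for $\zeta'=\zeta+\tau\ge\zeta$,*

$$|V(\zeta')-V(\zeta)|^2\ge\begin{cases}\min(\tau,\tau^2)/\zeta,&\zeta'\le e\zeta,\\ \operatorname{dist}(\log(\zeta'/\zeta),2\mathbb Z)+(\log\zeta)^{-5},&\zeta'>e\zeta.\end{cases}$$

*Proof.* Let $\Lambda(\theta)\in\mathbb R^6$ be a large fixed multiple of $\big(\Gamma(\frac{1+\cos\pi\theta}2),\Gamma(\frac{1+\sin\pi\theta}2)\big)$. By (4),

$$8\operatorname{dist}(\theta-\theta',2\mathbb Z)\le|\Lambda(\theta)-\Lambda(\theta')|^2\le C|\theta-\theta'|.$$

Let $P$ be the convolution of $\Lambda\circ\log$ with a smooth probability density supported in $[-1,1]$. On $[\zeta-1,\zeta+1]$, the function $\Lambda\circ\log$ oscillates by $\mathcal O(\zeta^{-1/2})$. Hence $P-\Lambda\circ\log$, $P'$ and $P''$ are all $\mathcal O(\zeta^{-1/2})$. For some $K\ge1$, therefore,

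$$|P(\zeta')-P(\zeta)|^2\ge4\operatorname{dist}(\log(\zeta'/\zeta),2\mathbb Z)-K/\zeta.\tag{8}$$

Identify $\mathbb R^2$ with $\mathbb C$ and set

$$V(\zeta)=\big(P(\zeta),\ 2K\zeta^{-1/2}e^{\mathrm i\zeta/K},\ 1/\log\zeta\big).$$

Suppose that $\zeta'\le e\zeta$. If $\tau\le K$, the middle component changes by at least $2K\zeta^{-1/2}\sin(\tau/K)\ge\tau\zeta^{-1/2}$. If $\tau>K$, then $\log(\zeta'/\zeta)\ge\tau/(2\zeta)$, so (8) is at least $\tau/\zeta$.

If $\zeta'>e\zeta$, the last component changes by at least $\frac12(\log\zeta)^{-2}$. Together with (8), this proves the claim for large $\zeta_*$. □

## C Proof of Theorem 1

By Lemmas 5 and 6, it suffices to show that $f(\bar x_t)$ converges almost surely.

**(a)** Since $\mathbb E\sum_t\eta_t\xi_t<\infty$, the last two terms of (5) are almost surely summable. Thus the bounded sequence $f(\bar x_t)$ has summable positive increments, and it converges.

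Summing (5) also gives $\mathbb E\min_{t\le T}\operatorname{gap}(\bar x_t)=\mathcal O(1/\sum_{t\le T}\eta_t)$, which proves Corollary 1.

**(b)** Work on the event $\xi_t\to0$, and suppose that $f(\bar x_t)$ does not converge. The set $f(\mathcal X^\star)$ is compact and has empty interior. It therefore misses some interval $[a,a']$, with $a<a'$, lying strictly between the lower and upper limits of $f(\bar x_t)$.

The gap has a positive minimum on $\mathcal X\cap f^{-1}([a,a'])$. For large $t$, (5) therefore shows that $f(\bar x_t)$ decreases whenever it lies in $[a,a']$. Its increments tend to zero, so it cannot cross this interval upwards infinitely often. This is a contradiction.

**(c)** Work in the affine hull of $\mathcal X$. Interior stationary points are critical points. Their values form a null set, by Lemma 2 in dimension two and by Sard's theorem in dimension one.

In dimension one the boundary has two points. In dimension two it is a closed Lipschitz curve $\gamma$. If $\gamma(s)$ is stationary and $\gamma'(s)$ exists, then $\langle\nabla f(\gamma(s)),\gamma(\cdot)\rangle$ is minimized at $s$, so $(f\circ\gamma)'(s)=0$. A Lipschitz function of one variable maps both null sets and the zero set of its derivative to null sets. Hence $f(\mathcal X^\star)$ is null, and (b) applies. □

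## D Proof of Theorem 2

We construct the trajectory first and the objective afterwards. By passing to the affine hull, we may assume that $\mathcal X$ has non-empty interior in $\mathbb R^d$, with $d\ge3$.

**Step 1: a closed loop.** The exposed points of $\mathcal X$ are dense among its extreme points (Rockafellar, 1970, Theorem 18.6). Choose a set $S$ of $d+1$ affinely independent exposed points, and translate so that $B(0,4\kappa)\subset\operatorname{conv}S$ for some $\kappa>0$. For each $s\in S$, choose $g_s$ such that $s$ uniquely minimizes $\langle g_s,\cdot\rangle$ over $\mathcal X$. Fix $s^*\in S$.

The arc of Lemma 4 contains no segment, since its inverse would be 2-Hölder, and hence constant, on that segment. Its chord therefore contains an open subsegment that misses the arc and has both ends on it. Restrict to the subarc between these ends, reparametrize, and apply a similarity. We obtain an arc satisfying (4) with $C=\kappa^2$ and

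$$\Gamma(1)=0,\qquad\Gamma(0)=\beta s^*,\qquad0<\beta<1,$$

which meets the segment $I=[0,\beta s^*]$ only at its ends. Note that $|\Gamma(\theta)|\le\kappa$. The loop $Z=\Gamma\cup I$ has Hausdorff dimension at most two, so it is a null set.

**Step 2: the starting point.** For any fixed choice of atoms $s_1,s_2,\dots\in S$, the point $x_t$ is affine in $x_1$, with linear coefficient $\prod_{j<t}(1-\eta_j)$. These coefficients are positive and distinct, and there are countably many finite sequences of atoms. Thus, for almost every $x_1$, every choice of atoms produces pairwise distinct points outside $Z$. Fix such an $x_1$.

**Step 3: the trajectory.** Take $R$ from Lemma 7 and an integer $N>36R^2/c$. Choose $t_*$ so that, for $t\ge t_*$,

$$\eta_{t+1}\ge(1-\kappa/R)\eta_t,\qquad\eta_{t+N}\ge\eta_t/2.$$

While we steer as in Lemma 7 after time $t_*$, inequality (6) shows that $\delta_t\le R\eta_t$ persists once it holds. It is eventually reached because $\sum_t\eta_t=\infty$. Repeat the following three phases forever.

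- *Wait.* Steer towards $q_t=\Gamma(0)$. Stop when $t\ge t_*$, $\delta_t\le R\eta_t$, and $4R\eta_t\le\varrho(x)$ for every point $x$ of every earlier climb.
- *Climb.* Starting from $\theta_t=0$, steer towards $q_t=\Gamma(\theta_t)$, where $\theta_{t+1}=\min(1,\theta_t+\eta_t^2)$. Stop when $\theta_t=1$. This happens because $\sum_t\eta_t^2=\infty$.
- *Fall.* From the current point $x'$, repeatedly use the atom $s^*$. The iterates have the form $\lambda x'+(1-\lambda)s^*$. Stop when $1-\lambda\ge\beta$.

As the repetitions proceed, the climbs stay within $o(1)$ of $\Gamma$. The falls stay within $o(1)$ of $I$ and end within $o(1)$ of $\Gamma(0)$. By (6), the waits also stay within $o(1)$ of $\Gamma(0)$. Hence all limit points lie in $Z$, and the midpoint $x^\circ$ of $I$ is one of them.

**Step 4: making the climbs critical.** Let $H$ be the set of points from which a climbing step is taken. Then $\Gamma\cup H$ is compact. Suppose that $x_t,x_j\in H$ and $|x_j-x_t|<\varrho(x_t)/2$. Values of $\varrho$ in different climbs differ by a factor of at least four, so these points belong to the same climb. With $i=\min(t,j)$ and $i'=\max(t,j)$,

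$$c\sum_{l=i}^{i'-1}\eta_l^2\le|\Gamma(\theta_t)-\Gamma(\theta_j)|^2\le9R^2\eta_i^2.$$

The choice of $N$ forces $i'-i<N$. Lemma 8 therefore applies with $Q=2N$ and supplies a function $w$.

**Step 5: the objective.** Put $\ell(x)=1-\langle g_{s^*},x\rangle/\langle g_{s^*},\beta s^*\rangle$. Since $\langle g_{s^*},s^*\rangle<0$, its gradient is a positive multiple of $g_{s^*}$. Take a smooth non-decreasing $\psi$ that equals 0 on $(-\infty,1/4]$, equals 1 on $[3/4,\infty)$, and has $\psi'(1/2)>0$.

The functions $\psi\circ\ell$ and $\psi\circ w$ agree on open neighborhoods of the two ends of $I$. The rest of $I$ is compact and disjoint from $\Gamma$. Choose a smooth $\chi$ equal to 1 near this remainder and to 0 near $\Gamma$, and set

$$F=\chi\cdot(\psi\circ\ell)+(1-\chi)\cdot(\psi\circ w).$$

After multiplication by a cutoff equal to 1 near $\mathcal X$, we have $F\in C^{1,1}(\mathbb R^d)$. It equals $\psi\circ\ell$ near $I$, equals $\psi\circ w$ near $\Gamma$, and is constant near $\Gamma(0)$. Consequently, for all large $t$, the gradient $\nabla F(x_t)$ is a non-negative multiple of $g_{s_t}$. During waits and climbs it is zero.

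Each $x_t$ is isolated in $Z\cup\{x_j:j\ge1\}$. Choose pairwise disjoint closed balls around the $x_t$ that miss $Z$, and smooth functions $\phi_t$ supported in them, as follows. For large $t$, let $\nabla\phi_t(x_t)$ be a positive multiple of $g_{s_t}$, scaled so that $\|\phi_t\|_{C^2}\le2^{-t}$. For the finitely many other $t$, require $\nabla\phi_t(x_t)=g_{s_t}-\nabla F(x_t)$.

Then $f=F+\sum_t\phi_t$ is $C^{1,1}$, and every $\nabla f(x_t)$ is a positive multiple of $g_{s_t}$. The trajectory is therefore a tie-free run of (2). Its limit point $x^\circ$ is interior to $\mathcal X$, and $\nabla f(x^\circ)=\psi'(1/2)\nabla\ell\ne0$. Thus $\operatorname{gap}(x^\circ)>0$. □

## E Proof of Theorem 3

We prescribe the iterates and atoms, show that each atom beats all the others at its own iteration, and take their closed convex hull. The gradient of (3) is $(-a,-u,y,q,1)$. It does not depend on $z$, so that coordinate of the iterates need not be prescribed.

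We choose a large constant $A\ge1$, and then a large integer $t_0$. Steps 1–4 concern times at least $t_0$. Constants in $\mathcal O(\cdot)$ are independent of $A$ and $t_0$, while those in $\mathcal O_A(\cdot)$ may depend on $A$. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and put $\omega=e^{2\pi\mathrm i/3}$.

**Step 1: continuous profiles.** For real $t$, define

$$\eta=t^{-\alpha},\qquad\zeta=\frac{t^{1-\alpha}}{(1-\alpha)A^2},\qquad r=\sqrt{\eta/\zeta}.$$

A dot denotes $d/d\zeta$, and a superscript $+$ denotes evaluation at $t+1$. We have $d\zeta/dt=\eta/A^2$ and $|\dot\eta/\eta|,|\dot r/r|\le1/\zeta$. For $\zeta\ge2$ we also have $1/t\le\eta/A^2$. Hence

$$\zeta^+-\zeta=\frac{\eta}{A^2}\big(1+\mathcal O(\eta/A^2)\big),\qquad\frac{d\zeta^+}{d\zeta}=1+\mathcal O(\eta/A^2).\tag{9}$$

With $V$ from Lemma 9, set

$$U=AV(\zeta),\qquad Y=re^{\mathrm i\varphi},\qquad\dot\varphi=\tfrac2{\sqrt3}\big(2+\zeta|\dot V|^2\big)=\mathcal O(1),$$

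$$\nu=\frac{U^+-U}{\eta},\qquad\sigma=Y+\frac{\omega Y^+-Y}{\eta}.$$

Taylor's formula and (9) give

$$\nu=A^{-1}\big(\dot V+\mathcal O(\eta\zeta^{-1/2})\big),\qquad\dot Y=\big(\mathrm i\dot\varphi+\mathcal O(1/\zeta)\big)Y,\qquad\sigma=\big(\omega-1+\mathcal O(\eta)\big)\frac Y\eta.\tag{10}$$

Differentiating the definitions of $\nu$ and $\sigma$, and using (9) again, we obtain

$$|\nu|+|\dot\nu|=\mathcal O(A^{-1}\zeta^{-1/2}),\quad|\dot U|=\mathcal O(A\zeta^{-1/2}),\quad|\sigma|+|\dot\sigma|=\mathcal O(r/\eta),\quad|\dot Y|=\mathcal O(r).\tag{11}$$

Since $\alpha\le1/2$, we have $r/\eta=(\eta\zeta)^{-1/2}\le A$. Thus $\sigma$ is bounded, which is what will make the feasible set compact.

Define $E$ by $\dot E=\langle\sigma,\dot Y\rangle-\langle\nu,\dot U\rangle$. Because $\langle\omega-1,\mathrm i\rangle=\sqrt3/2$ and $r^2/\eta=1/\zeta$, equation (10) yields

$$\dot E=\frac{\sqrt3}{2\zeta}\dot\varphi-|\dot V|^2+\mathcal O\Big(\frac{\eta+1/\zeta}{\zeta}\Big)=\frac2\zeta+\mathcal O(\zeta^{-1-\alpha}).$$

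Choose the constant of integration so that

$$E=2\log\zeta+\mathcal O(\zeta^{-\alpha}).\tag{12}$$

**Step 2: iterates and atoms.** Subscripts now denote values at integer times. Put $\theta_t=\log\zeta_t$, $k_t=\lfloor\theta_t\rfloor$ and $\chi_t=(-1)^{k_t}$. An *epoch* is a maximal interval of times on which $k_t$ is constant. Define

$$s_t=(\chi_t,\ U_t+\nu_t,\ \omega^t\sigma_t,\ 0,\ h_t),$$

$$h_t=E_t-2k_t+\tfrac12|U_t|^2+\langle U_t,\nu_t\rangle-\langle\sigma_t,Y_t\rangle.$$

These atoms are bounded, by (11) and (12). Let $a_{t_0}=\chi_{t_0}$ and $a_{t+1}=a_t+\eta_t(\chi_t-a_t)$, so that $|a_t|\le1$. By the definitions of $\nu$ and $\sigma$, the update $x_{t+1}=x_t+\eta_t(s_t-x_t)$ exactly preserves the form

$$x_t=(a_t,\ U_t,\ \omega^tY_t,\ 0,\ z_t).$$

Expanding the inner product gives

$$G_{t,j}:=\langle\nabla f(x_t),s_j-s_t\rangle=\tfrac12|U_t-U_j|^2+P_{t,j}+R_{t,j},\tag{13}$$

where

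$$P_{t,j}=a_t(\chi_t-\chi_j)+2(k_t-k_j),$$

$$R_{t,j}=-\langle\nu_j,U_t-U_j\rangle+\langle\sigma_j,\omega^{t-j}Y_t-Y_j\rangle-(E_t-E_j).$$

We will prove that $\inf_{j\ne t}G_{t,j}>0$ for every $t$.

**Step 3: the term $P_{t,j}$.** First we claim that

$$1-\chi_ta_t\le2e^{-\zeta_t/3}\qquad\text{whenever }\theta_t\ge k_t+\tfrac12.\tag{14}$$

In the first epoch the left side is zero. In a later epoch starting at $t'$, we have $\zeta_{t'}\le e^{-1/2}\zeta_t+1$. Therefore $\sum_{l=t'}^{t-1}\eta_l\ge\zeta_t-\zeta_{t'}\ge\zeta_t/3$. Each step within the epoch multiplies $1-\chi_ta_l$ by $1-\eta_l$, which proves (14).

Write $\theta_t-\theta_j=2\ell+\Delta$, with $\ell\in\mathbb Z$ and $|\Delta|\le1$. The integer $k_t-k_j-2\ell$ is $0$, $1$ or $-1$. Correspondingly, $P_{t,j}-4\ell$ equals $0$, $2(1+\chi_ta_t)$ or $-2(1-\chi_ta_t)$. In the last case, $|\Delta|<1/2$ implies $\theta_t\ge k_t+1/2$. Hence

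$$P_{t,j}\ge4\ell-4\cdot\mathbb 1\{|\Delta|\ge\tfrac12\}-4e^{-\zeta_t/3}.\tag{15}$$

**Step 4: positivity of $G_{t,j}$.** Let $j\ne t$, and write $\zeta=\min(\zeta_t,\zeta_j)$ and $\tau=|\zeta_t-\zeta_j|$.

*Near pairs: $|\theta_t-\theta_j|\le1$.* Put $\mu=\min(\tau,\tau^2)/\zeta$. The ratio of the two times is at most $e^2$, so $\eta$ and $r$ vary by bounded factors between them. By the definition of $E$,

$$R_{t,j}=\int_{\zeta_j}^{\zeta_t}\Big(\langle\nu-\nu_j,\dot U\rangle-\langle\sigma-\sigma_j,\dot Y\rangle\Big)+\langle\sigma_j,(\omega^{t-j}-1)Y_t\rangle.$$

By (11), the integrand is $\mathcal O(\min(\tau,1)/\zeta)$, so the integral is $\mathcal O(\mu)$.

The last term is always $\mathcal O(1/\zeta)$, and it vanishes when $3$ divides $t-j$. Otherwise, for $\tau\le1$, equation (10) shows that it equals

$$\zeta_j^{-1}\big(\langle\omega-1,\omega^{t-j}-1\rangle+\mathcal O(\eta_j+\tau)\big).$$

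The inner product here is $3$ or $3/2$. The term is therefore non-negative when $\tau$ is below a constant independent of $A$, and is $\mathcal O(\mu)$ otherwise. We conclude that $R_{t,j}\ge-C_1\mu$, with $C_1$ independent of $A$.

Apply (15) with $\ell=0$. If $|\Delta|\ge1/2$, then $\tau\ge\zeta/2$ and $\mu\ge1/2$. Lemma 9 and (13) now give

$$G_{t,j}\ge(A^2/2-C_1-8)\mu-4e^{-\zeta_t/3}.$$

Fix $A$ with $A^2/2\ge C_1+10$. Since $j\ne t$, we have $\tau\ge1/(e^2t)$, so $\mu$ is at least a constant times $t^{-3}$. The exponential term decays faster than every power of $t$. Thus $G_{t,j}>0$ once $t_0$ is large.

*Far pairs: $|\theta_t-\theta_j|>1$.* Since $U$ and $\sigma$ are bounded, the two inner products in $R_{t,j}$ are $\mathcal O_A(\zeta^{-1/2})$. By (12),

$$R_{t,j}=-4\ell-2\Delta+\mathcal O_A(\zeta^{-\alpha}).$$

The terms $4\ell$ cancel when this is added to (15). For large $t_0$, Lemma 9 gives

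$$G_{t,j}\ge(A^2/2-10)|\Delta|+\tfrac12A^2(\log\zeta)^{-5}-\mathcal O_A(\zeta^{-\alpha})\ge(\log\zeta_t)^{-5}.$$

Each $t$ belongs to finitely many near pairs. Therefore $\inf_{j\ne t}G_{t,j}>0$.

**Step 5: the initial iterations.** The coordinate $q$ delays the start of this trajectory until time $t_0\ge3$. Let $w^\circ=(a_{t_0},U_{t_0},\omega^{t_0}Y_{t_0})$, $\Pi_t=\prod_{l=2}^{t-1}(1-\eta_l)$ and $\Pi=\Pi_{t_0}\in(0,1)$. Define

$$x_1=(w^\circ,-N,B'),\qquad s_1=(w^\circ,N(1-\Pi),B),\qquad s_t=(w^\circ,-N\Pi,B)\quad(2\le t<t_0).$$

Since $\eta_1=1$, the first three blocks of $x_t$ equal $w^\circ$ and $q_t=N(\Pi_t-\Pi)$ for $2\le t\le t_0$. Thus $x_{t_0}$ has the required form. Choose the constants in the following order.

1. Take $B$ so large that, at all times $t\ge t_0$, the new atoms have linear cost at least one more than $s_t$. This choice is independent of $N$, because $q_t=0$ at those times.
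2. Take $N$ so large that, for each $t<t_0$, the atom $s_t$ beats all different atoms by at least one. This is possible because the $q$-coordinate contributes a negative multiple of $N^2$ to its cost, and a non-negative amount to theirs.
3. Take $B'$ so large that $x_1$ has cost at least one more than $s_t$ at every time $t$.

Let $\mathcal X$ be the closed convex hull of $x_1$ and all the $s_t$. It is compact. At time $t$, the point $s_t$ beats all other generators by a positive margin, so it is the unique minimizer over $\mathcal X$. We have constructed a tie-free run of (2).

The margin at $t=1$ survives a small change of the starting point. Since $\eta_1=1$, all starting points in a relative neighborhood of $x_1$ produce the same iterates from time 2 onward.

**Step 6: the gap.** Let $t'$ start a late epoch, and let $t''>t'$ be the first time at which $\lambda:=\prod_{l=t'}^{t''-1}(1-\eta_l)\le1/2$. As $t'\to\infty$, we have $\lambda\to1/2$, and the steps between these times have bounded sum. Hence $t''$ lies in the same epoch, and $u$ and $y$ change by $o(1)$. By (14), $a_{t'}=-\chi_{t'}+o(1)$, so $a_{t''}=o(1)$.

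Put $v=x_{t'}-x_{t''}$. Then $\langle v,\nabla^2f\,v\rangle=-1+o(1)$. Also, (5) with $\xi_t=0$ gives $f(x_{t''})\le f(x_{t'})+o(1)$. Since $f$ is quadratic,

$$\langle\nabla f(x_{t''}),v\rangle=f(x_{t'})-f(x_{t''})-\tfrac12\langle v,\nabla^2f\,v\rangle\ge\tfrac12-o(1).$$

Finally, $x_{t''}=\lambda x_{t'}+(1-\lambda)\bar s$ for some $\bar s\in\mathcal X$. Therefore

$$\operatorname{gap}(x_{t''})\ge\langle\nabla f(x_{t''}),x_{t''}-\bar s\rangle=\frac{\lambda}{1-\lambda}\langle\nabla f(x_{t''}),v\rangle\ge\tfrac12-o(1).$$

There are infinitely many epochs, so $\limsup_t\operatorname{gap}(x_t)\ge1/2$. □
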